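# Coalescent-based species tree estimation under symmetric models of gene-tree-dependent missing data

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Consistency results for species tree estimation with missing data assume that deletion is independent of the gene tree or follows a specified process. In practice, dropout and locus filtering depend on the gene tree in unknown ways. Unrestricted dependence is known to make the species tree unidentifiable.

**Results:** We study unknown deletion mechanisms under the multi-species coalescent, with error-free unrooted gene tree topologies as input. Our main model makes two assumptions. First, the chance of retaining a given set of species is unchanged when two of its lineages, both uncoalesced on reaching a common population, exchange names. Second, every four species can be retained together, whatever the gene tree. The model covers independent deletion, irreversible loss and name-blind locus filters, in combination. ASTRAL, NJst and ASTRID can be positively misleading under it, for example when loci are filtered by their number of parsimony-informative sites. We prove that counting a quartet only when it forms two cherries gives a consistent polynomial-time method for every mechanism in the model. Polynomially many genes suffice when branch lengths are bounded above and below and retention probabilities are bounded below, and a polynomial factor is necessary in the worst case. In a second model, deletion may also depend on the lineages of the deleted species. There, identifiability is guaranteed if every gene has some chance of being complete, and can fail if every observed gene lacks exactly one species.

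**Conclusions:** Under these symmetry and coverage assumptions, the unrooted species tree can be estimated without modeling the deletion mechanism.

**Keywords:** Species tree, Multi-species coalescent, Missing data, Gene filtering, Identifiability, ASTRAL

## Background

Under the multi-species coalescent (MSC) [1], gene trees vary around the species tree because of incomplete lineage sorting. Summary methods such as ASTRAL [2], NJst [3] and ASTRID [4] are statistically consistent given a random sample of complete gene trees. For ASTRAL, the reason is that the most probable unrooted gene tree on any four species agrees with the species tree [5].

Nute, Chou, Molloy and Warnow [6] asked what happens when species are missing from genes. They proved that a large class of methods, including exact ASTRAL, stays consistent under their "full subset coverage" model $M_{fsc}$, in which deletion is independent of the gene tree. (Their claim for NJst and ASTRID under *i.i.d.* deletion was later refuted [7].) They also showed that an adversary who sees each gene tree can defeat every method, by keeping only the genes that match a chosen wrong tree [6, Theorem 3].

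Real datasets lie between these cases. A mutation in a restriction site removes all the sequences descended from it, which biases the genealogies that are observed [8, 9]. Investigators then filter loci by completeness or by phylogenetic signal [10]. Consistency is known under particular models of gene duplication and loss [11, 12], but we know of no guarantee for topology-based methods when the dependence on the gene tree is left unspecified.

The adversary of [6] differs from these processes in that it reads the species names. We therefore allow arbitrary dependence on the shape and node times of the gene tree, and impose symmetry in the names. We obtain four results.

1. A common locus filter makes ASTRAL, NJst and ASTRID positively misleading on a five-species tree (Theorem 5).
2. A single method is consistent for every species tree and every mechanism in our symmetric model $M_{sym}$, which contains $M_{fsc}$ with parameter 4 (Theorem 6).
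3. With bounded branch lengths and retention probabilities, its data requirement is polynomial in the number of species. A polynomial factor cannot be avoided (Theorems 8 and 12).
4. In a second model, where deletion also sees the lineages of deleted species, coverage of sets of size $k$ guarantees identifiability only when $k$ is the total number of species (Theorem 13).

## Methods

### Theoretical framework

**Multi-species coalescent.** A species tree $\mathcal T$ is a rooted binary tree on a set $\mathcal X$ of $n\ge4$ species. Its leaves are at time 0, and time increases toward the root. Each branch $e$, including an infinite branch above the root, is a population in which each pair of lineages coalesces at rate $\lambda_e>0$. One lineage is sampled per species.

The *length* of a branch is its duration times its rate. Let $f$ and $g$ be the least and greatest lengths of the *internal* branches, those joining two internal nodes. Let $\tau(x,y)$ be the time of the most recent common ancestor (MRCA) of species $x$ and $y$. The goal is to estimate the unrooted topology $T$ of $\mathcal T$.

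A *genealogy* is a rooted binary leaf-labeled tree with node times. It *fits* $\mathcal T$ if each internal node is older than the MRCA in $\mathcal T$ of the species below it. Let $G$ be the random genealogy of a gene. For $B\subseteq\mathcal X$, the restriction $G|_B$ has density [1]

$$\varphi_B(H)=\prod_v\lambda_{e(v)}\,\exp\Big(-\sum_e\lambda_e\int\binom{k_e(t)}2\,dt\Big)\tag{1}$$

on the genealogies $H$ that fit. Here $e(v)$ is the population containing internal node $v$, and $k_e(t)$ is the number of lineages of $H$ in population $e$ at time $t$.

We also use the standard description of $G$ given $G|_B=H$. Each lineage with no descendant in $B$ merges at rate $\lambda_e$ with each other such lineage in its population $e$, and with each lineage of $H$ in $e$. The root lineage of $H$ is continued indefinitely for this purpose.

**Taxon deletion.** A deletion model is a conditional distribution, given $G$, of the set $Y\subseteq\mathcal X$ of retained species. A discarded gene has $Y=\emptyset$. Write

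$$p_B(G)=\Pr(B\subseteq Y\mid G).$$

The data are the unrooted topologies of $G|_Y$ for $m$ independent copies of $(G,Y)$. The model $M_{fsc}$ with parameter $k$ is the case in which each $p_B$ is a constant, positive for $|B|\le k$.

**The cherry quartet method.** A *cherry* of an unrooted tree is a pair of leaves with a common neighbor. Let $N(ab|cd)$ be the number of input trees in which $\{a,b\}$ and $\{c,d\}$ are both cherries. Given $\delta\in(0,1)$, set $\theta=\sqrt{2m\ln(n^4/\delta)}$. The method $\mathrm{CQ}(\delta)$ has three steps.

1. Accept $ab|cd$ if $N(ab|cd)$ exceeds both $N(ac|bd)$ and $N(ad|bc)$ by more than $\theta$.
2. Apply the following rule until nothing changes. If $ab|cd$ and $ac|de$ are accepted, accept every quartet tree of the five-leaf tree with cherries $\{a,b\}$ and $\{d,e\}$.
3. If the accepted quartet trees are exactly those of a binary tree, return that tree. Otherwise report failure.

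The rule in step 2 is one of the classical dyadic rules (see [13]). It is valid because the five-leaf tree is the only one displaying both premises.

The counts take $O(mn^2)$ time to accumulate, and the rest takes time polynomial in $n$. In the terminology of [6], the counts are Type 2 statistics, since they depend on species outside the quartet.

## Results

### Symmetric models of taxon deletion

**Exchangeability.** A leaf is *single at time* $t$ if its parent is older than $t$. A pair $\{x,y\}$ is *free* in a fitting genealogy $H$ if both leaves are single at time $\tau(x,y)$. Let $H^{xy}$ be $H$ with the names $x$ and $y$ exchanged.

**Lemma 1** *If $\{x,y\}$ is free in $H$, then $H^{xy}$ fits $\mathcal T$. It has the same functions $k_e$, and each internal node lies in the same population. Hence $\varphi_B(H^{xy})=\varphi_B(H)$.*

*Proof* Up to time $\tau(x,y)$, the two genealogies are the same labeled forest. After that time, $x$ and $y$ have the same ancestral population. Replacing one by the other among the descendants of a lineage therefore leaves its population unchanged. Now apply (1). □

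**Definition 2** *A deletion model is an $M_{sym}$ model for $\mathcal T$ if:*

- *(i) for each $B$ with $|B|\ge4$, the function $q_B(H)=\Pr(Y=B\mid G|_B=H)$ satisfies $q_B(H^{xy})=q_B(H)$ whenever $\{x,y\}$ is free in $H$; and*
- *(ii) $p_Q(G)>0$ almost surely, for each set $Q$ of four species.*

**Definition 3** *A deletion model is an $M_{blind}$ model with parameter $k$ if each $p_B(G)$ is unchanged when the names in $B$ are permuted among themselves, and $p_B(G)>0$ whenever $|B|\le k$.*

Both definitions include independent deletion. The first imposes symmetry on the genealogy of the retained species. The second imposes it on the full genealogy, so that retained lineages may be told apart by the deleted lineages attached to them.

For example, suppose a primer site evolves along $G$ under any strict-clock substitution model, and a species is detected with a probability that is a fixed function of its sequence. This process has the symmetry of Definition 3.

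**Proposition 4** *(a) The following three stages together define an $M_{sym}$ model.*

1. *Species are deleted under an $M_{fsc}$ model with parameter 4.*
2. *Independently, losses occur along the lineages of $G$ at rate $\nu_e\ge0$ in population $e$, and every species below a loss is deleted.*
3. *If $B$ is the remaining set, the gene is kept with probability $w_B(G|_B)>0$ and otherwise discarded. Each $w_B$ is any function unchanged by exchanging a free pair.*

*(b) An $M_{blind}$ model with parameter $n$ becomes an $M_{sym}$ model when all incomplete genes are discarded.*

*Proof* (a) Condition on $G|_B=H$. Define the *outer part* of $G$ to consist of the lineages with no descendant in $B$, together with the times at which they join $H$. It does not record which lineages of $H$ they join. Each outer lineage joins $H$ at rate $\lambda_ek_e(t)$, so the distribution of the outer part depends on $H$ only through the $k_e$.

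The first two stages leave exactly $B$ if and only if two events occur, and these are independent given $G$.

- No loss occurs on a lineage ancestral to $B$. This has probability $\exp(-\sum_e\nu_e\int_0^{t^*}k_e(t)\,dt)$, where the root time $t^*$ of $G$ is determined by the $k_e$ and the outer part.
- Stage 1 retains all of $B$, and every other species it retains suffers a loss in the outer part. The probability of this is a function of the outer part.

Thus $q_B(H)$ equals $w_B(H)$ times a function of the $k_e$, and Lemma 1 gives (i). For (ii), there is positive probability given $G$ that stage 1 retains $Q$, no loss occurs, and the gene is kept.

(b) After discarding, $q_{\mathcal X}=p_{\mathcal X}$, which is positive and symmetric, and $q_B=0$ for all other nonempty $B$. □

Stage 3 allows any positive function of the unlabeled genealogy. It also allows many filters when substitution rates vary between populations. By Lemma 1, exchanging a free pair preserves the total tree length and the internal edge lengths, measured in substitutions. Under the infinite-sites model, stage 3 therefore covers filtering by a minimum number of variable or parsimony-informative sites, and keeping only loci whose sites fully resolve the gene tree. None of these needs a molecular clock.

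### Inconsistency of ASTRAL, NJst and ASTRID

Let $L(G)$ be the total length, in time, of the internal edges of the unrooted version of $G$.

**Theorem 5** *Let $\mathcal T=((((a,a'),b),c),d)$ have node times $1,2,2+\varepsilon,3$ and all rates equal to 1. Keep each gene whole with probability $\psi(L(G))$, and otherwise discard it, where $\psi:(0,\infty)\to(0,1]$ is strictly increasing. For all sufficiently small $\varepsilon>0$, exact ASTRAL, NJst and ASTRID converge to the incorrect tree $T^*$ with cherries $\{a,a'\}$ and $\{b,c\}$.*

This is an $M_{sym}$ model. Under the infinite-sites model with a clock, the number of parsimony-informative sites is Poisson with mean proportional to $L(G)$. Requiring at least $j$ such sites, for any $j\ge1$, is therefore a filter of this form.

*Proof* The distribution of $G$ is continuous in total variation at $\varepsilon=0$. We analyze that limit in three cases.

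*Case 1: $a$ and $a'$ do not coalesce before time 2.* The retained genes are then exchangeable in $a,a',b,c$.

*Case 2: they coalesce before time 2, and the next coalescence is after time 3.* The retained genes are then exchangeable in $b,c,d$.

*Case 3: they coalesce at time $s<2$, forming a lineage $A$, and the next coalescence is at time $t<3$.* That coalescence joins a uniformly random pair from $A,b,c$. Three lineages remain: the merged one, the unmerged one, and $d$. Let $\ell_1,\ell_2>0$ be the distances from the first two, at time $t$, to the node of the unrooted tree where all three meet. The choice of pair is independent of $(s,t,\ell_1,\ell_2)$, and

$$L=\begin{cases}t-s+\ell_1&\text{if the pair is }Ab\text{ or }Ac,\\ t-s+\ell_1+\ell_2&\text{if the pair is }bc.\end{cases}$$

So the pair $bc$ is retained strictly more often.

In Cases 2 and 3, the gene tree has the cherry $\{a,a'\}$. Together these cases give mass $\alpha$ to each of the second cherries $\{b,d\}$ and $\{c,d\}$, and mass $\beta>\alpha$ to $\{b,c\}$. Case 1 gives equal mass to the three topologies on any four species. Hence $T^*$ displays the strictly most frequent topology on every quartet. This persists for small $\varepsilon$, which proves the claim for ASTRAL.

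For a set $W$, let $D_W(x,y)$ be 1 if exactly one of $x,y$ lies in $W$, and 0 otherwise. On a five-leaf tree, the internode distance between distinct leaves is 1 plus the sum of $D_W$ over the two cherries. Cases 2 and 3 therefore contribute a constant plus

$$(2\alpha+\beta)D_{aa'}+\alpha(D_{bc}+D_{bd}+D_{cd})+(\beta-\alpha)D_{bc}.$$

We have $D_{bc}+D_{bd}+D_{cd}=D_{aa'}+D_b+D_c+D_d$. By symmetry, Case 1 contributes a metric that is additive on the star tree. The expected distance matrix is thus additive on $T^*$, with positive edge lengths. Neighbor joining and FastME return $T^*$ on all matrices sufficiently close to such a matrix [14, 15]. This proves the claim for NJst and ASTRID. □

### Statistical consistency under $M_{sym}$

**Theorem 6** *For every species tree and every $M_{sym}$ model, $\mathrm{CQ}(1/m)$ returns $T$ with probability tending to 1 as $m\to\infty$. So does the method that maximizes the sum of $N(ab|cd)$ over the quartet trees displayed by a candidate tree.*

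The idea is that two cherries which conflict with the species tree certify that their leaves stayed single until they could be exchanged. Ordinary quartets give no such certificate, since their lineages may carry other species.

Let $\gamma(ab|cd)$ be the probability that a gene contributes to $N(ab|cd)$. Given four species $Q$, name them so that $\mathcal T|_Q$ is $(((a,b),c),d)$ or $((a,b),(c,d))$. Put $\tau=\tau(a,c)=\tau(b,c)$. Let $\mathcal E_Q$ be the event that, in the rooted genealogy $G$, the leaves $a,b$ are siblings with parent younger than $\tau$, and the leaves $c,d$ are siblings.

**Lemma 7** *Under an $M_{sym}$ model, $\gamma(ac|bd)=\gamma(ad|bc)$ and*

$$\Delta_Q:=\gamma(ab|cd)-\gamma(ac|bd)\ \ge\ \mathbf E\big[p_Q(G)\,\mathbb I_{\mathcal E_Q}\big]>0.$$

*Proof* Fix $B\supseteq Q$. Let $\mathcal C(ac|bd)$ be the set of fitting genealogies on $B$ whose unrooted topology has cherries $\{a,c\}$ and $\{b,d\}$, and define the other two sets likewise. Genes with $Y=B$ contribute to each $\gamma$ the integral of $q_B\varphi_B$ over the corresponding set.

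We claim that all four leaves are single at time $\tau$ for every $H\in\mathcal C(ac|bd)$. The root lies on the path between the leaves of at most one of the two cherries. A cherry whose path avoids the root is a pair of siblings. Their parent is older than $\tau$, because $H$ fits and $\tau(a,c),\tau(b,d)\ge\tau$. If the root lies on the path of one cherry, then the parents of both its leaves are ancestors of the other cherry, so they too are older than $\tau$. This proves the claim. The same argument applies to $\mathcal C(ad|bc)$.

Since $\tau(a,b)<\tau=\tau(b,c)$, the pairs $\{a,b\}$ and $\{b,c\}$ are free throughout these two sets. By Lemma 1 and condition (i), exchanging either pair preserves $q_B\varphi_B$.

Exchanging $a,b$ is a bijection from $\mathcal C(ac|bd)$ to $\mathcal C(ad|bc)$, which gives the equality. Exchanging $b,c$ maps $\mathcal C(ac|bd)$ injectively into the part of $\mathcal C(ab|cd)$ where $a$ is single at time $\tau$. On the event $\mathcal E_Q$, the genealogy $G|_B$ lies in the rest of $\mathcal C(ab|cd)$. Summing over $B$ gives

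$$\Delta_Q\ge\Pr(\mathcal E_Q,\ Q\subseteq Y).$$

This is positive by condition (ii), since $\Pr(\mathcal E_Q)>0$. □

*Proof of Theorem 6* For each $Q$, the count of the correct topology minus the count of either incorrect one is a sum of $m$ independent variables in $[-1,1]$, each with mean $\Delta_Q$. There are at most $n^4$ such sums. By Hoeffding's inequality, with probability at least $1-\delta$,

$$\text{each of these sums exceeds }m\Delta_Q-\theta.\tag{2}$$

On this event, step 1 accepts no incorrect quartet tree. It accepts the correct one whenever $m\Delta_Q\ge2\theta$. For $\delta=1/m$ we have $\theta=o(m)$, so this eventually holds for all $Q$. Both methods then return $T$. □

### Data requirements

For distant species, the event $\mathcal E_Q$ can be exponentially unlikely. We show that enough quartets have a polynomially large signal to determine the tree.

**Theorem 8** *Consider an $M_{sym}$ model with $p_Q(G)\ge\rho>0$ almost surely, for every set $Q$ of four species. Then $\mathrm{CQ}(\delta)$ returns $T$ with probability at least $1-\delta$, provided that*

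$$m\ \ge\ \frac{8\,n^{30g+84}}{\rho^2\min(f,1)^2}\,\ln\frac{n^4}{\delta}.$$

The method does not need to know $\rho$, $f$ or $g$. We have not tried to optimize the constants in the exponent.

We first find, in each clade, a leaf whose lineage meets few others. Define the *load* of an internal branch as the integral along it, in coalescent units, of the expected number of lineages of $G$. Pendant branches have load 0. Let $n_v$ be the number of species below node $v$.

**Lemma 9** *Each internal branch has load at most $g+2\ln n$. Moreover, one can choose a leaf $r(v)$ below each node $v$ so that:*

- *if $v$ is internal, then $r(v)=r(v')$ for a child $v'$ of $v$; and*
- *the total load on the path from $r(v)$ to $v$ is at most $(2g+6)\ln n_v$.*

*Proof* Consider an internal branch of length $t_v$ above node $v$. Let $M(s)$ be the expected number of lineages at distance $s$ along it, and put $\mu_v=M(0)$ and $\bar\mu_v=M(t_v)$. Jensen's inequality gives $M'\le-M(M-1)/2$.

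Written as $M\le1-2(\ln M)'$, this shows that the load is at most

$$t_v+2\ln(\mu_v/\bar\mu_v),\tag{3}$$

which proves the first assertion. Written as $(1-1/M)'\le-(1-1/M)/2$, it gives $1/\bar\mu_v\ge1-e^{-t_v/2}\ge t_v/(2+g)$. Hence

$$t_v\le(2+g)/\bar\mu_v.\tag{4}$$

For a leaf, set $t_v=0$ and $\mu_v=\bar\mu_v=1$, so that (3) and (4) still hold. For the root, $\mu_v$ is the expected number of lineages entering the root population.

Let $\kappa=2g+6$, and let $\Lambda_v$ be the load on the path from $r(v)$ to $v$. We choose $r$ inductively so that

$$\Lambda_v+2\ln\mu_v\le\kappa\ln n_v.$$

This holds at leaves. Suppose $v$ has children 1 and 2, with $\bar\mu_1\ge\bar\mu_2\ge1$. Then $\mu_v=\bar\mu_1+\bar\mu_2$. By (3), it suffices to find a child $i$ with

$$t_i+2\ln(\mu_v/\bar\mu_i)\le\kappa\ln(n_v/n_i).\tag{5}$$

Put $x=\bar\mu_2/\mu_v\le1/2$ and $y=n_2/n_v$.

If $y\le x$, take $i=2$. Since $\ln(1/y)\ge\ln(1/x)>1/2$, the left side of (5) is at most $(2g+2)\ln(1/y)$.

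If $y>x$, take $i=1$. By (4),

$$t_1\le(2+g)\,\bar\mu_2/\bar\mu_1\le(2g+4)x\le(2g+4)\ln\frac1{1-x}.$$

The left side of (5) is then at most $\kappa\ln\frac1{1-x}\le\kappa\ln\frac1{1-y}$. □

A *side* of $T$ is the leaf set on one side of an edge. A side $W$ with $|W|\ge2$ splits into two sides $W_1,W_2$ at the endpoint of that edge. A *representative function* assigns a leaf $r(W)\in W$ to each side, with $r(W)\in\{r(W_1),r(W_2)\}$. Each internal edge of $T$ is surrounded by four sides, and their representatives form its *representative quartet*.

Lemma 9 provides such a function. For each non-root node $v$ with sibling $v'$, represent the clade below $v$ by $r(v)$ and its complement by $r(v')$.

**Lemma 10** *For this function, every representative quartet $Q$ satisfies $\Pr(\mathcal E_Q)\ge\min(f,1)\,n^{-(15g+42)}$.*

*Proof* An internal edge of $T$ is of one of two kinds.

- It is a branch from an internal node $u$ up to a non-root node $v$. Then $a,b$ represent the children of $u$, the leaf $c$ represents the sibling of $u$, and $d$ represents the sibling of $v$.
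- It joins two internal children $u,u'$ of the root. Then $a,b$ represent the children of $u$, and $c,d$ represent those of $u'$.

Define two windows along ancestral paths, measured in coalescent units. The first starts at $u$ and has length $h_1=\min(f,1/n)$, so it ends by time $\tau$. The second starts at the MRCA of $c,d$ and has length $h_2=1/n$.

Condition on $H=G|_{\mathcal X\setminus Q}$, and generate the four remaining lineages with independent Poisson clocks. Each leaf has a clock of rate $\lambda_ek_e(t)$ for joining $H$. Each pair has a clock of rate $\lambda_e$ along its common ancestral path. A merged pair continues with the clocks of one member.

The event $\mathcal E_Q$ occurs if all of the following hold:

1. The $ab$ clock rings in the first window, and the $cd$ clock rings in the second.
2. The clocks $ac,ad,bc,bd$ do not ring before the second window ends.
3. No leaf's clock for joining $H$ rings before the end of that leaf's window.

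The first event has probability at least $h_1h_2e^{-h_1-h_2}\ge h_1h_2/e$. The clocks in the second event have total intensity at most $2g+4/n\le2g+1$.

For the third event, the paths consist of four paths from Lemma 9, at most five further branches, and four windows. The genealogy $H$ has no more lineages than $G$ in any population, and none on the pendant branches of $Q$. The expected total intensity is therefore at most

$$4(2g+6)\ln n+5(g+2\ln n)+4.$$

Averaging over $H$ and applying Jensen's inequality gives

$$\Pr(\mathcal E_Q)\ge h_1h_2\exp\big(-(8g+34)\ln n-7g-6\big).$$

The result follows from $h_1h_2\ge\min(f,1)/n^2$ and $\ln n\ge1$. □

The next lemma adapts the representative quartet argument of Erdős, Steel, Székely and Warnow [13]. We include a proof because our representatives differ from theirs.

**Lemma 11** *For any representative function, step 2 derives all quartet trees of $T$ from those on the representative quartets.*

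*Proof* We use induction on $n$, the case $n=4$ being trivial. Take a cherry $\{x,y\}$ with representative $x$. Only the sides $\{y\}$ and $\mathcal X\setminus\{x\}$ can have representative $y$. So $y$ occurs in exactly one representative quartet, $xy|cd$, where $c$ and $d$ represent sides $C$ and $D$ that partition $\mathcal X\setminus\{x,y\}$.

The other representative quartets are those of the induced representative function on $T-y$. By induction, we derive all quartet trees of $T-y$.

For $c'\in C\setminus\{c\}$, the premises $xy|dc$ and $xd|cc'$ give $xy|dc'$ and $xy|cc'$. The same step works with $C$ and $D$ interchanged. Repeating these steps gives $xy|uv$ for all distinct $u,v\notin\{x,y\}$.

Finally, name any three leaves outside $\{x,y\}$ so that $T-y$ displays $xu|vw$. Combined with $xy|uv$, this gives $yu|vw$. □

*Proof of Theorem 8* By Lemmas 7 and 10, every representative quartet has

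$$\Delta_Q\ge\rho\min(f,1)\,n^{-(15g+42)}.$$

The bound on $m$ then gives $m\Delta_Q\ge2\theta$. On the event (2), step 1 accepts the correct tree on every representative quartet and accepts nothing incorrect. Lemma 11 completes the proof. □

If genes are kept whole with a constant probability, independently of $G$, then $O(f^{-2}\log n)$ genes suffice for small $f$ [16]. Under symmetric dependence, the logarithm must be replaced by a power of $n$ whose exponent grows linearly in $g$.

**Theorem 12** *Let $n\ge16$ be a power of 2, and let $g\ge1$ and $0<f\le n^{-2}$. There are two species trees with different unrooted topologies and internal branch lengths in $\{f,g\}$, each with an $M_{sym}$ model having $\rho=1/4$, with the following property. Any method that is correct with probability at least $2/3$ in both cases requires*

$$m>\frac{(n/8)^g}{40\,n^5f^2}.$$

*Proof* Take four complete balanced blocks $A_1,\dots,A_4$ of $n/4$ species each. Place the internal nodes of $A_i$ at times in $(i,i+1)$. At time 6, one tree joins $A_1$ with $A_2$ and $A_3$ with $A_4$. The other joins $A_1$ with $A_3$ and $A_2$ with $A_4$. Both roots are at time $6+f$.

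Set all rates above time 6 equal to 1. Choose the lower rates, identically in both trees, so that all other internal branches have length $g$. The forest $\Phi$ formed by $G$ up to time 6 then has the same distribution for both trees.

*Guessing blocks.* Guess that a component of $\Phi$ comes from $A_i$ if its youngest internal node lies in $(i,i+1)$. Guess $A_1$ if there is no such $i$. All guesses are correct unless some leaf is single at the root of its block. Such a leaf must cross $\log_2n-3$ branches of length $g$, each containing another lineage. The probability of a wrong guess is therefore at most $\eta=n(n/8)^{-g}$.

*The filters.* Let $\pi$ assign the components of $\Phi$ to the two short branches. Let $R_\pi(U)$ be the probability that they then combine into the rooted topology $U$. Let $R_0(U)$ be the corresponding probability in a single population. With $\epsilon=fn^2\le1$, we have

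$$e^{-\epsilon/2}\le R_\pi(U)/R_0(U)\le e^{\epsilon/2}.$$

The lower bound comes from the event that nothing coalesces on the short branches. The upper bound comes from (1), since dividing a population in two for time $f$ increases any density by a factor of at most $e^{f\binom n2}$.

For each species tree, let $\hat\pi$ be the assignment implied by the guesses. Keep the gene whole with probability $R_0(U)/(2R_{\hat\pi}(U))$, and otherwise discard it. This probability lies in $[1/4,1]$ and does not depend on names, so it defines an $M_{sym}$ model.

*Comparison.* Reveal $\Phi$ for every gene, and $U$ for every retained gene. This determines the data. Let $P_0$ be the distribution that draws $\Phi$, discards the gene with probability $1/2$, and otherwise draws $U$ from $R_0$.

Under either species tree, the likelihood ratio against $P_0$ equals 1 when all guesses are correct. Otherwise it is within $e^\epsilon-1\le2\epsilon$ of 1. The $\chi^2$ divergence from $P_0$ is thus at most $4\epsilon^2\eta$.

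For $m\le1/(40\epsilon^2\eta)$, each $m$-gene distribution is within total variation distance

$$\tfrac12\sqrt{(1+4\epsilon^2\eta)^m-1}<1/6$$

of $P_0^m$. The two distributions are then less than $1/3$ apart, so no method succeeds with probability $2/3$ under both. □

### Identifiability under $M_{blind}$

Under independent deletion, coverage of all sets of four species is enough to identify $T$. When deletion can use the lineages of deleted species, the threshold rises from 4 to $n$.

**Theorem 13** *Let $n\ge5$ and $k\le n$. The unrooted topology is identifiable over all species trees and all $M_{blind}$ models with parameter $k$ if and only if $k=n$. Specifically:*

*(a) If $k=n$, then $\mathrm{CQ}(1/m)$ applied to the complete genes is statistically consistent.*

*(b) Let $\mathcal T$ be any caterpillar with all rates equal to 1. There is an $M_{blind}$ model with parameter $n-1$ in which each gene is either discarded or lacks exactly one species, and whose data distribution also arises from such a model on a different unrooted topology.*

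*Proof* Part (a) follows from Proposition 4(b) and Theorem 6. A model with parameter $n-1$ also has every smaller parameter, so it remains to prove (b).

Let species $x_j$ join the caterpillar at time $\tau_j$, where $\tau_1=\tau_2<\dots<\tau_n$. Write $b,c,d$ for the last three species, $\tau_b<\tau_c<\tau_d$ for their times, and $A$ for the set of the others.

A genealogy on a fixed subset fits exactly when each of its leaves $x_j$ is single at time $\tau_j$. All coalescences occur along one ancestral path. Hence, by (1), the density of a fitting genealogy depends only on its node times.

*Reduction.* For each species $z$, we construct a bounded positive weight $K_z(G)$ that is unchanged by permutations of $\mathcal X\setminus\{z\}$. We arrange that the masses

$$\mathbf E\big[K_z(G)\,\mathbb I\{G|_{\mathcal X\setminus\{z\}}\text{ has unrooted topology }t\}\big],\tag{6}$$

taken over all $z$ and $t$, are invariant under exchanging the names $b$ and $c$.

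Given these weights, scale them by a common constant so that their sum is at most 1. Delete exactly $z$ with probability $K_z(G)$, and otherwise discard the gene. For nonempty $B$ we have $p_B=\sum_{z\notin B}K_z$, so this is an $M_{blind}$ model with parameter $n-1$.

Exchanging $b$ and $c$ in both the species tree and the mechanism gives another such model, with the same data distribution. The first tree displays $x_1b|cd$ and the second displays $x_1c|bd$. So it suffices to construct the weights.

*Case 1: $z\in\{b,c\}$.* Put $K_b=1$. Take the piecewise linear increasing time change that maps $\tau_c$ to $\tau_b$ and is the identity outside $[\tau_{n-3},\tau_d]$. Apply it to $G|_{\mathcal X\setminus\{b\}}$, and rename $c$ as $b$.

The resulting genealogy has a density with the same support as that of $G|_{\mathcal X\setminus\{c\}}$. The ratio of the first density to the second depends only on node times. It is bounded above and below, since the factors in (1) agree outside a bounded interval and the Jacobian is bounded above and below.

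Let $K_c(G)$ be this ratio at the node times of $G|_{\mathcal X\setminus\{c\}}$, and let it be 1 at times that cannot occur. The masses (6) for $z=b$ and $z=c$ then correspond under the exchange.

*Notation for the other cases.* Number the leaves other than $z$ uniformly at random, and call the numbers *slots*. Let $G^\circ$ be $G$ with these names replaced by slots, and let $H^\circ$ be $G^\circ$ with $z$ removed. Given either $G^\circ$ or $H^\circ$, the assignment of names to slots is uniform among those that make it fit.

For any bounded function $W(G^\circ)\ge1$, the weight $K_z(G)=\mathbf E[W\mid G]$ has the required symmetry, and (6) can be computed with $W$ in place of $K_z$. We set $W=1$ on genealogies that cannot occur.

The *frame* $F$ consists of the forest formed by $H^\circ$ up to time $\tau_b$, together with the unrooted topology of $H^\circ$. Let $S$ be the set of slots that are single in $H^\circ$ at time $\tau_b$. Those of $b,c,d$ that are retained occupy slots in $S$. The conditions for the names in $A\cup\{b\}$ to fit $H^\circ$ depend only on $F$, and every slot in $S$ meets them.

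*Case 2: $z=d$.* Given $F$ and the slot $i\in S$ of $c$, the naming is uniform on a set $\Pi_F(i)$. These sets have equal sizes, and their union is invariant under exchanging $b$ and $c$. It is therefore enough to give all $i\in S$ equal weighted mass.

Let $P_F(i)$ be the probability, given $F$, that $c$ is in slot $i$. Let $J_i$ be the event that all slots except $i$ have a common ancestor younger than $\tau_c$. On $J_i$, the species $c$ must be in slot $i$, and the naming is uniform on $\Pi_F(i)$. Put $s_F(i)=\Pr(J_i\mid F)$ and

$$W=1+\sum_{i\in S}\frac{1-P_F(i)}{s_F(i)}\,\mathbb I_{J_i}.$$

Given $F$, every $i\in S$ now has weighted mass 1.

*Case 3: $z\in A$.* Here $|S|\ge3$. Given $F$, with $c$ in slot $i$ and $d$ in slot $j$, the naming is uniform on a set $\Pi_F(i,j)$. As in Case 2, it is enough that for each $j$ the weighted mass of $(i,j)$ does not depend on $i\in S\setminus\{j\}$. Let $P_F(i,j)$ be the unweighted probability of $(i,j)$ given $F$.

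For distinct $l,j\in S$, let $J_{l,j}$ be the event that:

- $H^\circ$ has no coalescence in $(\tau_b,\tau_c)$;
- the first coalescence of $z$ occurs in that interval, with slot $l$; and
- all slots except $j$ have a common ancestor younger than $\tau_d$.

On this event, $d$ is in slot $j$. The deleted lineage marks slot $l$ as not being $c$, and the slot $i$ of $c$ is uniform on $S\setminus\{l,j\}$. Since $z$ is single at time $\tau_b$, the naming given $i$ is still uniform on $\Pi_F(i,j)$. Put $s_F(l,j)=\Pr(J_{l,j}\mid F)$ and

$$W=1+\sum_{l\ne j}\frac{(|S|-2)\,P_F(l,j)}{s_F(l,j)}\,\mathbb I_{J_{l,j}}.$$

Given $F$, the weighted mass of $(i,j)$ is

$$P_F(i,j)+\sum_{l\in S\setminus\{i,j\}}P_F(l,j)=\sum_{l\in S\setminus\{j\}}P_F(l,j),$$

which does not depend on $i$.

*Boundedness.* It remains to bound the $s_F$ below, uniformly in $F$. In Case 3, condition only on the forest in $F$. With probability at least $n^{-2}$, the species $b$ is in slot $l$ and $d$ is in slot $j$. Given this, $z$ is single at time $\tau_b$ with probability at least $e^{-n\tau_b}$.

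Rooting the topology of $F$ on the pendant edge of $j$ keeps each component of the forest as a rooted subtree. So the process after time $\tau_b$ realizes both $J_{l,j}$ and that topology with positive probability. This probability depends only on the starting configuration and the required topology, for which there are finitely many possibilities. The joint probability is thus bounded below uniformly, and it is at most $s_F(l,j)$.

In Case 2, the same argument applies with $c$ in slot $i$ and the root on the pendant edge of $i$. □

## Discussion

Nute et al. [6] treated independent deletion and an unrestricted adversary. Theorem 6 extends the possibility of consistent estimation to a class of dependent mechanisms with no parametric form. It needs no outgroup and holds for all branch lengths. Theorem 5 shows that this extension requires a change of method. Under $M_{fsc}$, ASTRAL is protected because each quartet count ignores the other species. Under $M_{sym}$, the other species are what show which quartets can be trusted.

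Exchangeability arguments are well established for the MSC. Allman, Degnan and Rhodes [17] used them to obtain linear relations among clade probabilities. Their "cherry-swapping" relations exchange the leaves of a cherry in the species tree. Degnan and Rhodes [18] factored gene tree probabilities through the numbers of coalescences in each population, an observation close to Lemma 1. Exchangeability also underlies [11, 12]. The new step here is Lemma 7, which uses cherries of the *gene tree* to find an exchange that leaves the whole unlabeled genealogy fixed.

Weighted ASTRAL [19] also gives unequal weights to quartets, based on support and branch lengths, in order to reduce noise. GLASS [20] uses minimum coalescence times, whose limits are unaffected by positive retention probabilities. It needs those times as input, whereas our results use only unrooted topologies.

Our results have several limits. They assume that the reported gene tree topologies are correct. The bound in Theorem 8 establishes polynomial growth but is far too large to guide study design, and we have not evaluated the method empirically. Without a clock, a rule that prunes long pendant branches can recognize species by their rates, and it need not satisfy either symmetry condition. Finally, Theorem 13 is a worst-case statement. Its mechanism uses the name of the deleted species, as $M_{fsc}$ models may, and we have not determined the threshold for mechanisms that ignore that name too.

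## Conclusions

Given correct gene tree topologies, independence between deletion and the gene tree can be replaced by a symmetry condition and positive coverage of quartets. Under these assumptions, counting pairs of cherries recovers the unrooted species tree, even where a routine locus filter misleads ASTRAL, NJst and ASTRID. With bounded branch lengths and retention probabilities, the worst-case cost is a polynomial factor in the number of genes. When deletion can also use the lineages of deleted species, one missing species per gene can destroy identifiability. The main remaining question is whether a comparable guarantee holds for gene trees estimated from short alignments with homoplasy.

## References

1. Rannala B, Yang Z. Bayes estimation of species divergence times and ancestral population sizes using DNA sequences from multiple loci. Genetics. 2003;164:1645–56.
2. Mirarab S, Reaz R, Bayzid MS, Zimmermann T, Swenson MS, Warnow T. ASTRAL: genome-scale coalescent-based species tree estimation. Bioinformatics. 2014;30:i541–8.
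3. Liu L, Yu L. Estimating species trees from unrooted gene trees. Syst Biol. 2011;60:661–7.
4. Vachaspati P, Warnow T. ASTRID: Accurate Species TRees from Internode Distances. BMC Genomics. 2015;16(Suppl 10):S3.
5. Allman ES, Degnan JH, Rhodes JA. Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent. J Math Biol. 2011;62:833–62.
6. Nute M, Chou J, Molloy EK, Warnow T. The performance of coalescent-based species tree estimation methods under models of missing data. BMC Genomics. 2018;19(Suppl 5):286.
7. Rhodes JA, Nute MG, Warnow T. NJst and ASTRID are not statistically consistent under a random model of missing data. arXiv:2001.07844. 2020.
8. Arnold B, Corbett-Detig RB, Hartl D, Bomblies K. RADseq underestimates diversity and introduces genealogical biases due to nonrandom haplotype sampling. Mol Ecol. 2013;22:3179–90.
9. Huang H, Knowles LL. Unforeseen consequences of excluding missing data from next-generation sequences: simulation study of RAD sequences. Syst Biol. 2016;65:357–65.
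10. Molloy EK, Warnow T. To include or not to include: the impact of gene filtering on species tree estimation methods. Syst Biol. 2018;67:285–303.
11. Legried B, Molloy EK, Warnow T, Roch S. Polynomial-time statistical estimation of species trees under gene duplication and loss. J Comput Biol. 2021;28:452–68.
12. Markin A, Eulenstein O. Quartet-based inference is statistically consistent under the unified duplication-loss-coalescence model. Bioinformatics. 2021;37:4064–74.
13. Erdős PL, Steel MA, Székely LA, Warnow TJ. A few logs suffice to build (almost) all trees (I). Random Struct Algorithms. 1999;14:153–84.
14. Atteson K. The performance of neighbor-joining methods of phylogenetic reconstruction. Algorithmica. 1999;25:251–78.
15. Bordewich M, Gascuel O, Huber KT, Moulton V. Consistency of topological moves based on the balanced minimum evolution principle of phylogenetic inference. IEEE/ACM Trans Comput Biol Bioinform. 2009;6:110–7.
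16. Shekhar S, Roch S, Mirarab S. Species tree estimation using ASTRAL: how many genes are enough? IEEE/ACM Trans Comput Biol Bioinform. 2018;15:1738–47.
17. Allman ES, Degnan JH, Rhodes JA. Determining species tree topologies from clade probabilities under the coalescent. J Theor Biol. 2011;289:96–106.
18. Degnan JH, Rhodes JA. There are no caterpillars in a wicked forest. Theor Popul Biol. 2015;105:17–23.
19. Zhang C, Mirarab S. Weighting by gene tree uncertainty improves accuracy of quartet-based species trees. Mol Biol Evol. 2022;39:msac215.
20. Mossel E, Roch S. Incomplete lineage sorting: consistent phylogeny estimation from multiple loci. IEEE/ACM Trans Comput Biol Bioinform. 2010;7:166–71.
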